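# A depth hierarchy for spectrally-normalized margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that each additional layer can raise the spectrally-normalized margin of a neural network by a factor polynomial in the input dimension, and that no amount of width compensates. For every $L\ge2$ there is an explicit classification problem on which a ReLU network with $L+1$ layers and linear width has constant margin relative to the product of its spectral norms. Every network with $L$ layers, whatever its width and its coordinate-wise Lipschitz nonlinearities, has polynomially small normalized margin on essentially half of the same data. A polynomial gap also holds, for the minimum margin, under the full spectral complexity of Bartlett, Foster, and Telgarsky. No complexity-theoretic assumption is used.

## 1 Overview

The margin bound of Bartlett, Foster, and Telgarsky (2017) does not count units. It charges for the size of the weights relative to the margin, chiefly through the product of the spectral norms. If units are not counted, what are layers for?

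The usual answer is that a shallow network needs far more units than a deep one, which says nothing about margins. That answer is also hard to prove beyond the first few layers: superpolynomial width separations between larger constant depths would settle open problems about threshold circuits (Vardi and Shamir, 2020). Separations in Euclidean weight norm, at unlimited width, are known between two and three layers (Ongie et al., 2020; Parkinson et al., 2024).

One might suspect that the story ends at three. A very wide three-layer network can store an arbitrary labeling, with normalized margin within a factor $O(\sqrt{\text{dimension}})$ of the best possible (Proposition 3.6). Moreover, when the spectral norms are at most one, all depths give functions with the same Lipschitz bound.

Nevertheless, the hierarchy is strict at every level. The proof finds second derivatives that nearly vanish for all spectrally bounded networks of a given depth, and shows that each layer can make only a limited set of them large.

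### 1.1 Contributions

There are two main results.

- Theorem 1.1 separates $L$ layers from $L+1$ layers when margins are normalized by the product of spectral norms. The separation **(a)** holds for every $L\geq 2$; **(b)** grants the shallower network unlimited width, free biases, and a separate nonlinearity for each unit; **(c)** has an $O(1)$-Lipschitz target and holds on average over an explicit distribution; **(d)** is polynomial in the dimension, and no superpolynomial gap is possible once $L\ge3$.
- Theorem 1.2 separates the same depths under the spectral complexity, the quantity appearing in the generalization bound itself.

A *network with $L$ layers* is a real-valued function
$$F_{\mathcal A}(x)=\sigma_L(A_L\sigma_{L-1}(\cdots\sigma_1(A_1x)\cdots)).$$
The matrices have arbitrary finite sizes, and each $\sigma_i$ applies a 1-Lipschitz function to each coordinate. These functions may differ between coordinates and need not vanish at zero, so biases are included. A *ReLU network* uses $t\mapsto\max\{0,t\}$ in all hidden layers and the identity at the output, with no biases. Labels are $y\in\{\pm1\}$, and the margin at $(x,y)$ is $yF_{\mathcal A}(x)$.

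Write $|\cdot|$ for the entry-wise Euclidean norm and $|\cdot|_p$ for the $\ell_p$ norm. Write $\|\cdot\|_\sigma$ and $\|\cdot\|_*$ for the spectral and nuclear norms, and $\|A^\top\|_{2,1}$ for the sum of the Euclidean norms of the rows of $A$. The two normalizations are
$$\Lambda_{\mathcal A}:=\prod_{i}\|A_i\|_\sigma,\qquad R_{\mathcal A}:=\Lambda_{\mathcal A}\Bigg(\sum_i\frac{\|A_i^\top\|_{2,1}^{2/3}}{\|A_i\|_\sigma^{2/3}}\Bigg)^{3/2}.$$
The second is the spectral complexity with zero reference matrices.

**Theorem 1.1.** *Let $L\ge2$ and $c:=50^{-L}$. There is a constant $C=C(L)$ such that, for every power of two $d\ge C$, some distribution on $\mathbb R^{(2L+1)d+1}\times\{\pm1\}$ with balanced labels and $\mathbb E|x|^2\le1$ has the following properties.*

1. *A ReLU network with $L+1$ layers, width at most $Cd$, and $\Lambda_{\mathcal A}\le C$ has $\Pr[yF_{\mathcal A}(x)\ge1]\ge1-C/d$.*
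2. *Every network with at most $L$ layers has $\operatorname{Var}F_{\mathcal A}(x)\le C\Lambda_{\mathcal A}^2d^{-2c}$. Consequently, for every $\gamma>0$,*
$$\Pr\big[yF_{\mathcal A}(x)\ge\gamma\big]\le\frac12+C\left(\frac{\Lambda_{\mathcal A}}{\gamma\, d^{c}}\right)^2 .$$

**Theorem 1.2.** *With $L,c,d$ as above and a suitable $C=C(L)$, there is a finite labeled subset $S$ of the unit ball of $\mathbb R^{(2L+1)d+1}$ with the following properties.*

1. *A ReLU network with $L+1$ layers and $R_{\mathcal A}\le Cd$ has margin at least $1$ on all of $S$.*
2. *Every network with at most $L$ layers and margin at least $1$ on all of $S$ has*
$$R_{\mathcal A}\ \ge\ \|A_1\|_*\prod_{i\ge2}\|A_i\|_\sigma\ \ge\ d^{1+c}/C .$$

Section 2 draws consequences. Section 3 describes the distribution, outlines the argument, and reviews related work. Section 4 lists what remains open, and the appendix contains the proofs.

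## 2 Case studies via margin distributions

The statements below concern the distribution of Theorem 1.1, with $L$ fixed and $d\to\infty$.

**Comparing depths.** Consider the law of the normalized margin $yF_{\mathcal A}(x)/\Lambda_{\mathcal A}$. With $L+1$ layers, almost all of its mass can lie above a positive constant. With $L$ layers, at most $1/2+O(d^{-c})$ of its mass lies above $d^{-c/2}$. A constant classifier already gets half of the labels right.

**Certified robustness.** The normalized margin is the Euclidean radius certified by the spectral norms (Tsuzuku et al., 2018). At a suitable constant radius, adding one layer therefore lifts the best certified accuracy from at most $1/2+o(1)$ to $1-o(1)$.

**Training with bounded spectral norms.** By convexity and Cauchy–Schwarz, an $L$-layer network has logistic risk at least
$$\ln2-\tfrac12\mathbb E[yF_{\mathcal A}(x)]\ \ge\ \ln2-O(\Lambda_{\mathcal A}d^{-c}).$$
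Any method that keeps the spectral norms bounded thus stays near the trivial risk, whatever its width, sample size, and running time.

**Critics.** The two class-conditional laws are at constant Wasserstein distance, by Lemma 3.5. Spectrally normalized critics (Miyato et al., 2018) detect a constant fraction of this distance with $L+1$ layers, and only $O(d^{-c})$ with $L$ layers.

**Other architectures.** Convolutions are weight matrices, so they are covered. The MaxMin activation of Anil et al. (2019) is $(u,v)\mapsto(u,|v|)$ in rotated coordinates, so it is covered too. A residual block $z\mapsto z+B\sigma(Az)$ is one hidden layer between the matrices $[I;\,sA]$ and $[I,\,B/s]$, after rescaling $\sigma$. Taking $s^2=\|B\|_\sigma/\|A\|_\sigma$ charges the block $1+\|A\|_\sigma\|B\|_\sigma$.

## 3 Analysis of the depth hierarchy

### 3.1 The hard distribution

Set $m:=2L-1$ and $N:=(m+2)d$. Let $H$ be the $d\times d$ Sylvester–Hadamard matrix, scaled to be orthogonal. It is symmetric, with entries $\pm d^{-1/2}$.

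Draw a *key* $k=(k_1,\dots,k_m)$ uniformly from $([-1,1]^d)^m$, put $K_t:=\operatorname{diag}(k_t)$, and define
$$U(k):=HK_mH\cdots HK_1H .$$
Split $x\in\mathbb R^N$ into blocks $x_0,\dots,x_{m+1}\in\mathbb R^d$, and let $E_t\in\mathbb R^{N\times d}$ be the inclusion of block $t$. The parts of $U$ on either side of position $t\in\{1,\dots,m\}$ are
$$P_1:=E_0H,\quad P_{t+1}:=P_tK_tH,\qquad Q_m:=E_{m+1}H,\quad Q_{t-1}:=Q_tK_tH .$$
Both $P_t$ and $Q_t$ have spectral norm at most one, and neither depends on $k_t$. Denote the columns of $P_t,Q_t,E_t$ by $p_{t,i},q_{t,i},e_{t,i}$. The matrix
$$J:=E_{m+1}UE_0^\top+E_0U^\top E_{m+1}^\top=Q_tK_tP_t^\top+P_tK_tQ_t^\top$$
is symmetric, has trace zero, and has spectral norm at most one.

Call $(v,\rho)$ *admissible* if $v>0$ and $|\rho|\le v/2$. For such a pair, let $\mu_{v,\rho}$ be the law of $(k,x)$, where
$$x=\sum_{t=1}^mE_tk_t+\xi,\qquad \xi\mid k\sim\mathcal N(0,\Sigma),\qquad\Sigma:=vI+\rho J .$$
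The data for Theorem 1.1 are generated by drawing $y$ uniformly, drawing $(k,x)\sim\mu_{1,y/2}$, and presenting the input
$$\hat x:=(x,\sqrt N)/(3\sqrt N).$$
Thus the middle blocks are a noisy copy of the key, and the label is the sign of the correlation between $x_{m+1}$ and $U(k)x_0$.

The following lemma permits integration by parts in the key. Here $\partial_u$ denotes differentiation in $x$ along $u\in\mathbb R^N$.

**Lemma 3.1.** *Under $\mu_{v,\rho}$, define*
$$\zeta_{t,i}:=\rho\,p_{t,i}^\top\Sigma^{-1}\xi,\qquad \mathcal D_{t,i}:=\frac{\partial}{\partial k_{t,i}}+\partial_{e_{t,i}}+\zeta_{t,i}\,\partial_{q_{t,i}} .$$
*Given $k$, each $\zeta_{t,i}$ is a centered Gaussian of variance at most $v/2$. Every Lipschitz function $\Psi(k,x)$ satisfies*
$$\mathbb E[k_{t,i}\Psi]=\mathbb E\big[\tfrac12(1-k_{t,i}^2)\,\mathcal D_{t,i}\Psi\big]\le\mathbb E|\mathcal D_{t,i}\Psi| .\tag{3.1}$$
*If $v=1$, every 1-Lipschitz $f:\mathbb R^N\to\mathbb R$ has $\operatorname{Var}f(x)\le m+4$.*

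### 3.2 Margin upper bounds

For admissible $(v,\rho)$, define the smoothing operator
$$T_{v,\rho}\Psi(k,x):=\mathbb E\,\Psi(k,x+\xi'),\qquad\xi'\sim\mathcal N(0,vI+\rho J(k)),$$
and abbreviate $T_v:=T_{v,0}$. The four *diagonal operators at position $t$* are
$$\mathcal L\Psi:=\big(\partial_{Y\mathbf e_i}\partial_{Y'\mathbf e_i}\Psi\big)_{i=1}^d,\qquad Y\in\{P_t,Q_t\},\quad Y'\in\{E_t,Q_t\},$$
where $\mathbf e_i$ is the standard basis of $\mathbb R^d$. They act on vector-valued functions coordinate by coordinate. They are large on a layer that has carried an end block to position $t$ and multiplied it entry-wise by block $t$.

The induction uses the whole family of measures. Write $\mathbb E$ for expectation under $\mu_{v_0,\rho_0}$, and set $\|\Psi\|:=(\mathbb E|\Psi|^2/N)^{1/2}$. The notation $a\lesssim b$ means that, for each $V$, there is a constant $C(L,V)$ with $a\le C(L,V)\,b$ for all admissible $(v_0,\rho_0)$ with $v_0\le V$. These constants never depend on $d$, the network, or a smoothing parameter.

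For $1\le l\le L$, set $\varepsilon_l:=d^{-50^{1-l}/2}$. A 1-Lipschitz map $h:\mathbb R^N\to\mathbb R^W$ has *reach $l$* if both of the following hold.

- **(R1)** $\|\mathcal LT_{\eta^2}h\|\lesssim\varepsilon_l/\eta^2$ for all $\eta\in(0,1]$ and all diagonal operators at positions $l\le t\le2L-l$.
- **(R2)** $\|T_{v,\rho}h-T_vh\|\lesssim\varepsilon_l$ for all admissible $(v,\rho)$ with $v\le1$.

Informally, (R1) says that $h$ has not yet reached the middle positions, and (R2) says that its averages do not notice the correlation carrying the label.

The proof has three steps. **(I)** Small diagonal second derivatives force the gradients of individual units to be spread out. **(II)** A nonlinearity applied to such units increases the reach by at most one. **(III)** An output of reach $L$ is nearly constant on the data.

Step **(I)** rests on a familiar effect: multiplying a vector by random signs and then by $H$ spreads it over all coordinates. The vector here is a gradient, which may depend on the key. Property (R1) limits that dependence.

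**Lemma 3.2.** *Let $h$ have reach $l\le L-1$, let $\eta\in(0,1]$, and let $g_j:=\nabla T_{\eta^2}h_j$ for each unit $j$. For $l+1\le t\le2L-l-1$ and $Y\in\{P_t,Q_t\}$,*
$$\frac1N\,\mathbb E\sum_j|Y^\top g_j|_\infty\,|g_j|\lesssim\frac{\varepsilon_l^{1/10}}{\eta}.\tag{3.2}$$
*Moreover,*
$$\frac1N\,\mathbb E\sum_j|g_j^\top Jg_j|\lesssim\frac{\varepsilon_l^{1/10}}{\eta}.\tag{3.3}$$

Step **(II)** uses the chain rule
$$\partial_u\partial_{u'}\phi(h)=\phi'(h)\,\partial_u\partial_{u'}h+\phi''(h)\,\partial_uh\,\partial_{u'}h .$$
The last term is controlled by (3.2) in the case of (R1), and by (3.3) in the case of (R2). Both properties use the Euclidean norm across units, so a weight matrix of spectral norm at most one preserves them. This is why the width never appears.

**Lemma 3.3.** *Let $h$ have reach $l\le L-1$, let $\sigma$ be coordinate-wise 1-Lipschitz, and let $\|A\|_\sigma\le1$. Then $A\sigma(h)$ has reach $l+1$.*

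Step **(III)** combines (R2) with the variance bound in Lemma 3.1.

**Theorem 3.4.** *Let $y$ be uniform and $(k,x)\sim\mu_{1,y/2}$. Every network on $\mathbb R^N$ with at most $L$ layers has $\operatorname{Var}F_{\mathcal A}(x)\le C(L)\,\Lambda_{\mathcal A}^2\,N d^{-2c}$.*

### 3.3 Margin lower bounds

With one more layer, a network can work inward from both ends of $U$ and meet in the middle.

**Lemma 3.5.** *There is a ReLU network $F^\star$ with $L+1$ layers, width at most $C(L)d$, and product of spectral norms at most $C(L)$, such that $\mathbb E[yF^\star(\hat x)\mid y]\ge3$ for both labels.*

The next proposition limits the size of any such separation.

**Proposition 3.6.** *Let $S\subset\mathbb R^D$ be a finite labeled set whose oppositely labeled points are at distance at least $\delta$. Some three-layer network has margin $1$ on $S$ and $\Lambda_{\mathcal A}\le8\sqrt D/\delta$.*

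If $\delta$ is the least such distance, margin $1$ requires $\Lambda_{\mathcal A}\ge2/\delta$ at every depth. Hence layers beyond the third can improve the minimum $\Lambda_{\mathcal A}$-normalized margin by a factor of at most $4\sqrt D$.

### 3.4 Related work

The spectral complexity is due to Bartlett, Foster, and Telgarsky (2017). Their proof carries a Euclidean error through the layers at the price of one spectral norm per layer. Lemma 3.3 follows that pattern, with derivatives in place of covering errors. They also show that $R_{\mathcal A}$ is at most the PAC-Bayes complexity of Neyshabur et al. (2018). The latter is $O(d)$ for $F^\star$, so Theorem 1.2 holds for it as well.

Most depth separations count units. Eldan and Shamir (2016) and Daniely (2017) separate two layers from three. Telgarsky (2016) separates widely different depths using rapidly oscillating functions. The barrier of Vardi and Shamir (2020) concerns superpolynomial width, and so does not apply here. The closest results in spirit are the norm separations between two and three layers of Ongie et al. (2020) and Parkinson et al. (2024); see also arXiv:2612.20642 for row-norm constraints. The Boolean counterpart of Theorem 1.1 is the average-case depth hierarchy of Rossman, Servedio, and Tan (2015).

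Limitations of layer-wise Lipschitz constraints were studied by Huster et al. (2018), by Anil et al. (2019), and, for $\ell_\infty$, by Zhang et al. (2022). Goujon (2026) proves universality of spectrally constrained ReLU networks when depth is unrestricted. Huang (2027) shows that, with monotone activations and any width, approaching the optimal certified radius within $\varepsilon$ can require depth $\Omega(1/\varepsilon)$. That bound concerns nearly exact certificates. Theorem 1.1 appears to be the first to give an unbounded ratio of spectrally-normalized margins between every pair of consecutive depths.

The alternating product $U$ comes from the Forrelation problem of Aaronson and Ambainis (2015). Bansal and Sinha (2021) analyzed that problem against decision trees by Gaussian interpolation and integration by parts, two tools also used here. Girish et al. (2024) used it to separate rounds of quantum queries. Those lower bounds rest on Fourier growth estimates for query algorithms, whose role is played here by (R1) and (R2). The spreading effect of randomized Hadamard matrices is from Ailon and Chazelle (2006). Proposition 3.6 uses the Fourier features of Rahimi and Recht (2007).

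## 4 Further observations and open problems

**The exponent.** The value $50^{-L}$ is small because the proof smooths afresh at every layer. For $L\ge3$, Proposition 3.6 caps the exponent for $\Lambda_{\mathcal A}$ at $1/2$. Can it be made independent of $L$?

**Typical margins and spectral complexity.** Theorem 1.2 concerns the minimum margin on a set of exponential size, and its proof adapts the distribution to the first weight matrix. Does the gap in $R_{\mathcal A}$ persist on average under one fixed distribution?

**Optimization.** The deeper network is constructed by hand. Does a gradient method find a network with comparable margins?

**Other nonlinearities.** Some restriction is necessary, since an arbitrary Lipschitz nonlinearity could contain all of $F^\star$. Is there a similar hierarchy for attention layers, or for pooling over large windows?

## A Proofs

Constants hidden by $O(\cdot)$ depend only on $L$. The symbol $\odot$ denotes the entry-wise product.

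### A.1 Properties of Gaussian smoothing

**(S1)** For fixed $k$, the operators $T_{v,\rho}$ are convolutions, and they compose by adding parameters. Also,
$$\mathbb E_{\mu_{v_0,\rho_0}}T_{v,\rho}\Psi=\mathbb E_{\mu_{v_0+v,\,\rho_0+\rho}}\Psi .$$
By Jensen's inequality, bounds of the form $\mathbb E|\Psi|\lesssim b$ or $\|\Psi\|\lesssim b$ therefore pass to $T_{v,\rho}\Psi$ when $v\le1$.

**(S2)** If $h$ is 1-Lipschitz on $\mathbb R^N$, its Jacobian satisfies $|\nabla h|^2\le N$ almost everywhere. The map $T_{v,\rho}h$ is 1-Lipschitz in $x$, and $|T_{v,\rho}h-h|\le\sqrt{vN}$ because $J$ has trace zero.

**(S3)** For standard Gaussian $\omega$,
$$\nabla T_{\eta^2}\Psi=\eta^{-1}\mathbb E[\Psi(x+\eta\omega)\,\omega],\qquad\nabla^2T_{\eta^2}\Psi=\eta^{-2}\mathbb E[\Psi(x+\eta\omega)(\omega\omega^\top-I)].$$
Bessel's inequality, applied to each coordinate of $\Psi$, gives
$$|\nabla T_{\eta^2}\Psi|^2\le\eta^{-2}\,T_{\eta^2}|\Psi|^2,\qquad|\nabla^2T_{\eta^2}\Psi|^2\le2\eta^{-4}\,T_{\eta^2}|\Psi|^2 .$$
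Every diagonal operator satisfies $|\mathcal L\Psi|\le|\nabla^2\Psi|$.

**(S4)** If $\xi\sim\mathcal N(0,\Sigma_s)$ and $\Psi$ is smooth with bounded first and second derivatives, then
$$\tfrac{d}{ds}\mathbb E\Psi(\xi)=\tfrac12\langle\dot\Sigma_s,\mathbb E\nabla^2\Psi(\xi)\rangle .$$
This is the Gaussian interpolation formula. In particular, $\partial_\rho T_{v,\rho}=T_{v,\rho}\Delta$, where $\Delta:=\frac12\langle J,\nabla^2\rangle$.

**(S5)** If $\sigma:\mathbb R\to\mathbb R$ is 1-Lipschitz and $\delta>0$, its convolution $\phi$ with $\mathcal N(0,\delta^2)$ satisfies $|\phi-\sigma|\le\delta$, $|\phi'|\le1$, and $|\phi''|\le1/\delta$.

### A.2 Proof of integration by parts (Lemma 3.1)

Drop the indices $t,i$ from $p,q,e,\zeta,\mathcal D$. Since $\Sigma\succeq vI/2$, the conditional variance of $\zeta$ is $\rho^2p^\top\Sigma^{-1}p\le v/2$.

First let $\Psi$ be smooth with bounded derivatives. The quantity $\mathbb E[\Psi\mid k]$ depends on $k_{t,i}$ through the first argument of $\Psi$, through the mean of $x$, and through $\Sigma$. The derivative of $\Sigma$ is $\rho(pq^\top+qp^\top)$. By (S4) and Gaussian integration by parts, it contributes
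$$\rho\,\mathbb E[\partial_p\partial_q\Psi\mid k]=\mathbb E[\zeta\,\partial_q\Psi\mid k].$$
Therefore
$$\frac{\partial}{\partial k_{t,i}}\mathbb E[\Psi\mid k]=\mathbb E[\mathcal D\Psi\mid k].\tag{A.1}$$
Since $\mu_{v,\rho}$ has a density, mollification extends (A.1) to Lipschitz $\Psi$, for almost every $k$. Now (3.1) follows from the identity $\int_{-1}^1s\varphi(s)\,ds=\int_{-1}^1\frac12(1-s^2)\varphi'(s)\,ds$.

Let $v=1$ and let $f$ be 1-Lipschitz. The Gaussian Poincaré inequality gives $\operatorname{Var}(f\mid k)\le3/2$. The uniform law on the cube has Poincaré constant $4/\pi^2<1$. Hence (A.1) and Cauchy–Schwarz give
$$\operatorname{Var}\mathbb E[f\mid k]\le\sum_{t=1}^m\mathbb E\big[2|E_t^\top\nabla f|^2+|Q_t^\top\nabla f|^2\big]\le2+m.$$
Adding the two bounds completes the proof. ∎

### A.3 Proof of gradient spreading (Lemma 3.2)

Write $\varepsilon:=\varepsilon_l$, $G:=T_{\eta^2}h$, and $M_j:=\nabla^2G_j$. By (S2), and by (S3) applied to $\nabla h$, the following hold pointwise:
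$$\sum_j|g_j|^2\le N,\qquad\sum_j|M_j|^2\le N/\eta^2.\tag{A.2}$$
Let $Z:=1+\max_{t,i}|\zeta_{t,i}|$, so that $\mathbb EZ^2\lesssim\ln d$.

Fix a position $s$ with $l\le s\le2L-l$, and abbreviate $\mathcal D_i:=\mathcal D_{s,i}$. Let $\nu_j$ be the sum of $|\mathcal LG_j|$ over the four diagonal operators at $s$. By (R1),
$$\mathbb E\sum_j\nu_j^2\lesssim N\varepsilon^2/\eta^4.\tag{A.3}$$

Consider one unit and drop the index $j$. Since $g$ is a function of $x$ alone, $\mathcal D_ig=M(e_{s,i}+\zeta_{s,i}q_{s,i})$. For $Y\in\{P_s,Q_s\}$, which does not depend on $k_s$, it follows that
$$\sum_i|\mathcal D_ig|^2\le Z^2|M|^2,\qquad\sum_i\big(\mathcal D_i(Y^\top g)_i\big)^2\le Z^2\nu^2.\tag{A.4}$$
Quotients below are set to zero where their denominators vanish. The functions to which (3.1) is applied are then Lipschitz, since $g$ is bounded and Lipschitz.

*Proof of (3.2).* Put $a:=Y^\top g$ and $b:=HK_sa$. Define $w=w(b)$ by $w_i:=b_i^3/|b|^2$. Then $|w|\le|b|\le|g|$. The map $w$ is 5-Lipschitz from $\ell_2$ to $\ell_1$, because its derivative along $u$ has $\ell_1$ norm at most
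$$\frac{3\sum_ib_i^2|u_i|}{|b|^2}+\frac{2|b|_3^3\,|\langle b,u\rangle|}{|b|^4}\le5|u| .$$
Also $|\mathcal D_ib|\le|a_i|+|\mathcal D_ig|$. Since the entries of $H$ have magnitude $d^{-1/2}$,
$$|\mathcal D_i(Hw)_i|\le5d^{-1/2}\big(|a_i|+|\mathcal D_ig|\big).$$
Now $|b|_4^4/|b|^2=\langle w,b\rangle=\sum_ik_{s,i}\,a_i(Hw)_i$. Applying (3.1) to each term, followed by (A.4), gives
$$\mathbb E\frac{|b|_4^4}{|b|^2}\le\mathbb E\Big[Z\nu|g|+5d^{-1/2}\big(|g|^2+Z|g||M|\big)\Big].$$
Sum over units. By Cauchy–Schwarz, (A.2), (A.3), and $\varepsilon\ge d^{-1/2}$,
$$\frac1N\mathbb E\sum_j\frac{|b_j|_4^4}{|b_j|^2}\lesssim\frac{\varepsilon\sqrt{\ln d}}{\eta^2}.$$
Since $|b|_\infty^2\le(|b|_4^4/|b|^2)^{1/2}|g|$, another application of Cauchy–Schwarz gives
$$\frac1N\mathbb E\sum_j|b_j|_\infty^2\lesssim\chi^2,\qquad\chi:=(\ln d)^{1/8}\varepsilon^{1/4}\eta^{-1/2}.\tag{A.5}$$

For $l+1\le t\le2L-l-1$, the choice $s=t-1$, $Y=P_s$ gives $b=P_t^\top g$. The choice $s=t+1$, $Y=Q_s$ gives $b=Q_t^\top g$. By (A.2) and (A.5), the left side of (3.2) is therefore $\lesssim\chi$. Finally, $\ln d\lesssim\varepsilon^{-1/20}$, so $\chi\lesssim\varepsilon^{1/10}/\eta$.

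*Proof of (3.3).* Take $s=L$, and put $\alpha:=P_L^\top g$ and $\beta:=Q_L^\top g$. Since $l\le L-1$, the bound (A.5) applies to $\alpha$. Define
$$\Gamma:=\tfrac12g^\top Jg=\sum_ik_{L,i}\alpha_i\beta_i,\qquad\psi:=\Gamma/|g|^2 .$$
Then $|\psi|\le1/2$ and $\mathcal D_i\Gamma=\alpha_i\beta_i+g^\top J\mathcal D_ig$. Hence
$$|\mathcal D_i\psi|\le\frac{|\alpha_i\beta_i|}{|g|^2}+\frac{2|\mathcal D_ig|}{|g|}.$$
By (3.1), the product rule, and (A.4),
$$\mathbb E\frac{\Gamma^2}{|g|^2}\le\mathbb E\sum_i|\mathcal D_i(\psi\alpha_i\beta_i)|\le\mathbb E\Big[Z\nu|g|+|\alpha|_\infty\big(|g|+2Z|M|\big)\Big].$$
Summing over units and using (A.2), (A.3), and (A.5) gives
$$\frac1N\mathbb E\sum_j\frac{\Gamma_j^2}{|g_j|^2}\lesssim\sqrt{\ln d}\,\Big(\frac{\varepsilon}{\eta^2}+\frac\chi\eta\Big)\lesssim\frac{\varepsilon^{1/5}}{\eta^2}.$$
Cauchy–Schwarz and (A.2) now yield (3.3). ∎

### A.4 Proof of the induction on layers (Lemma 3.3)

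Multiplication by $A$ commutes with $\mathcal L$ and $T_{v,\rho}$, and it does not increase $|\cdot|$. It therefore suffices to treat $z:=\sigma(h)$, which is 1-Lipschitz. Put $\lambda:=\varepsilon_{l+1}$, so that $\varepsilon_l=\lambda^{50}$. In this subsection, $\sigma_j$ denotes the nonlinearity of unit $j$.

*Property (R1).* Let $\mathcal L$, built from $(Y,Y')$, be a diagonal operator at a position $l+1\le t\le2L-l-1$. Set $G:=T_{\lambda^2}h$. By (S2), $|z-\sigma(G)|\le\lambda\sqrt N$. Hence (S3) gives
$$\|\mathcal LT_{\eta^2}(z-\sigma(G))\|\lesssim\lambda/\eta^2.\tag{A.6}$$

Fix a unit $j$ and a point $(k,x)$, and set
$$B_j:=T_{\eta^2}\big[\,|Y^\top\nabla G_j|_\infty\,|\nabla G_j|\,\big](k,x).$$
For $\delta>0$, let $\phi$ be the smoothing of $\sigma_j$ from (S5). Apply (S3) to $(\sigma_j-\phi)(G_j)$, and apply the chain rule to $\phi(G_j)$. At the chosen point,
$$|\mathcal LT_{\eta^2}\sigma_j(G_j)|\le\frac{\sqrt2\,\delta}{\eta^2}+T_{\eta^2}|\mathcal LG_j|+\frac{B_j}{\delta}.$$
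The left side does not involve $\delta$, so $\delta$ may be optimized separately for each unit and each point. This gives
$$|\mathcal LT_{\eta^2}\sigma_j(G_j)|\le T_{\eta^2}|\mathcal LG_j|+3\sqrt{B_j}/\eta .$$

By (R1) for $h$, $\|\mathcal LG\|\lesssim\lambda^{48}$. By (3.2) at scale $\lambda$ and (S1), $N^{-1}\mathbb E\sum_jB_j\lesssim\lambda^4$. Therefore
$$\|\mathcal LT_{\eta^2}\sigma(G)\|\lesssim\lambda^{48}+\lambda^2/\eta.$$
Together with (A.6), this proves (R1) for $z$.

*Property (R2).* If $v\le\lambda^2$, the claim follows from (S2). Otherwise set
$$n:=\lceil2v/\lambda^2\rceil,\qquad u:=v/n,\qquad r:=\rho/n.$$
Then $n\le3/\lambda^2$, $\lambda^2/3\le u\le\lambda^2/2$, and $|r|\le u/2$. The correlation will be changed in $n$ steps of size $r$.

For $|s|\le u/2$, define $G^s:=T_{2u,-s}h$, and now write $G:=G^0$. Since
$$G^s-G=T_u(T_{u,-s}h-T_uh),$$
property (R2) for $h$, with (S1) and (S3), gives
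$$\|G^s-G\|\lesssim\lambda^{50},\qquad\|\nabla G^s-\nabla G\|\lesssim\lambda^{49}.\tag{A.7}$$
Let $\Gamma_j^s:=\frac12(\nabla G_j^s)^\top J\,\nabla G_j^s$. By (S2), $\sum_j|\Gamma_j^s-\Gamma_j^0|\le\sqrt N\,|\nabla G^s-\nabla G|$. Hence (3.3) at scale $\sqrt{2u}$ and (A.7) give
$$\frac1N\mathbb E\sum_j|\Gamma_j^s|\lesssim\lambda^4.\tag{A.8}$$

Again let $\phi$ be the smoothing of $\sigma_j$ at scale $\delta$. By (S4), $\partial_sG^s=-\Delta G^s$. The terms containing $\phi'$ therefore cancel:
$$\frac{d}{ds}T_{u,s}\phi(G_j^s)=T_{u,s}\big[\Delta(\phi(G_j^s))-\phi'(G_j^s)\Delta G_j^s\big]=T_{u,s}\big[\phi''(G_j^s)\,\Gamma_j^s\big].$$
Put $I_j:=\int_{-u/2}^{u/2}T_{u,s}|\Gamma_j^s|\,ds$. Integrating from $0$ to $r$, and optimizing $\delta$ pointwise as before, gives
$$|T_{u,r}\sigma_j(G_j^r)-T_u\sigma_j(G_j)|\le\inf_{\delta>0}\big(2\delta+I_j/\delta\big)=\sqrt{8I_j}.$$
By (A.8) and (S1), $N^{-1}\mathbb E\sum_jI_j\lesssim\lambda^6$. Replacing $G^r$ with $G$ by means of (A.7) gives
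$$\|(T_{u,r}-T_u)\sigma(G)\|\lesssim\lambda^3 .$$

The smoothing operators commute, so
$$T_{v,\rho}-T_v=\sum_{i=0}^{n-1}T_{(n-1)u,\,ir}\,(T_{u,r}-T_u).$$
By (S1), $\|(T_{v,\rho}-T_v)\sigma(G)\|\lesssim n\lambda^3\lesssim\lambda$. Finally, $|z-\sigma(G)|\le\lambda\sqrt N$ everywhere, which proves (R2) for $z$. ∎

### A.5 Proof of the variance bound (Theorem 3.4)

If $\Lambda_{\mathcal A}=0$, the network is constant. Otherwise, append $1\times1$ identity layers until there are exactly $L$ layers. Divide each $A_i$ by its spectral norm, and replace $\sigma_i$ with $t\mapsto\sigma_i(\Lambda_it)/\Lambda_i$, where $\Lambda_i:=\prod_{j\le i}\|A_j\|_\sigma$. This divides the output by $\Lambda_{\mathcal A}$. All spectral norms may therefore be assumed to equal one.

The linear map $x\mapsto A_1x$ has reach $1$, since the left sides of (R1) and (R2) vanish. By $L-1$ applications of Lemma 3.3, the scalar input $h$ of $\sigma_L$ has reach $L$.

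Apply (R2) under $\mu_{v_0,0}$ with $(v,\rho)=(1,\pm1/2)$, use (S1), and let $v_0\to0$. This gives
$$\big|\mathbb E_{\mu_{1,\pm1/2}}h-\mathbb E_{\mu_{1,0}}h\big|=O(\sqrt N\varepsilon_L).$$
By Lemma 3.1, the variance of $h$ within each class is at most $m+4$. Since $\varepsilon_L\le d^{-c}$, its total variance is $O(Nd^{-2c})$. Applying the 1-Lipschitz function $\sigma_L$ cannot increase the variance. ∎

### A.6 Construction of the deeper network (Lemma 3.5)

Consider the polynomial $\Phi(x):=x_{m+1}^\top U(x_1,\dots,x_m)\,x_0$. Given $k$, the middle blocks are independent of each other and of $(x_0,x_{m+1})$, and they have means $k_t$. By multilinearity,
$$\mathbb E_{\mu_{1,\rho}}\Phi=\rho\,\mathbb E|U(k)|^2=\rho\,3^{-m}d.\tag{A.9}$$
The last equality uses $H^2=I$ and $\mathbb EK_t^2=I/3$, once for each $t$.

The polynomial can be computed in $L$ stages. Start with $a_1:=Hx_0$ and $b_1:=Hx_{m+1}$. Stage $s<L$ computes
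$$a_{s+1}:=H(x_s\odot a_s),\qquad b_{s+1}:=H(x_{m+1-s}\odot b_s).$$
Stage $L$ computes $\Phi=\sum_i(a_L\odot x_L\odot b_L)_i$.

All coordinates of these vectors have eighth moments $O(1)$. Indeed, $x_0$ is standard Gaussian and independent of the middle blocks. The coordinates of $x_s$ are independent, symmetric, and independent of $a_s$. The Khintchine and Minkowski inequalities therefore give
$$\max_i\mathbb E\,a_{s+1,i}^8=O\big(\max_i\mathbb E\,a_{s,i}^8\big).$$
The same argument applies to $b_s$.

Each product is a combination of powers of linear forms:
$$uv=\tfrac14\big((u+v)^2-(u-v)^2\big),\qquad uvw=\tfrac1{24}\sum_{\tau,\tau'\in\{\pm1\}}\tau\tau'(u+\tau v+\tau'w)^3 .$$
For an integer $B\ge1$, replace $t^2$ and $t^3$ with their piecewise linear interpolants on $[-B,B]$ at mesh $1/B$, extended by constants. The error is at most $1/B+|t|^3\mathbf 1[|t|>B]$. By the moment bound, each product is thus approximated with $L^2$ error $O(1/B)$ by one hidden ReLU layer with biases. Its size and weights depend only on $B$.

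Make these replacements stage by stage, from the last to the first. When stage $s$ is replaced, its inputs are still exact. The later stages, already replaced, form an $O(\sqrt d)$-Lipschitz function of its outputs. The replacement therefore changes the final output by $O(d/B_s)$ in $L^2$. Choose $B_s$, depending only on $L$, so that this change is at most $3^{-m}d/(4L)$. By (A.9), the resulting function $\tilde\Phi$ satisfies
$$\mathbb E[y\tilde\Phi(x)\mid y]\ge3^{-m}d/4 .$$

To write $\tilde\Phi$ as a ReLU network on the input $(x,\sqrt N)$, carry the middle blocks forward using $t=\max\{0,t\}-\max\{0,-t\}$. Carry the coordinate $\sqrt N$ forward too, and use it to supply the biases. Merging adjacent linear maps leaves $L$ hidden layers of width $O(d)$.

Apart from its bias column, each hidden weight matrix is a product of $O(1)$ factors. Each factor is either orthogonal or the Kronecker product of $I_d$ with a fixed matrix. The bias column has norm $O(\sqrt{d/N})=O(1)$. Thus the hidden matrices have spectral norm $O(1)$, and the output row has norm $O(\sqrt d)$.

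Multiply the first matrix by $3\sqrt N$ and the last by $12\cdot3^m/d$. The result is the required network $F^\star(\hat x)$. ∎

### A.7 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* For each label, $\mathbb E[xx^\top\mid y]\preceq2I$, so $\mathbb E|\hat x|^2\le1$.

By Lemma 3.5, the function $f^\star(x):=F^\star(\hat x)$ is $C_0/\sqrt N$-Lipschitz for some $C_0=C_0(L)\ge1$. By Lemma 3.1, its variance within each class is $O(1/d)$. Part 1 follows from Chebyshev's inequality.

For part 2, regard $F_{\mathcal A}(\hat x)$ as a network in $x$, absorbing the constant coordinate into $\sigma_1$. Its product of spectral norms is at most $\Lambda_{\mathcal A}/(3\sqrt N)$, so Theorem 3.4 gives the variance bound. At least one label satisfies $y\,\mathbb EF_{\mathcal A}\le0$. For that label, margin $\gamma$ requires $|F_{\mathcal A}-\mathbb EF_{\mathcal A}|\ge\gamma$. Chebyshev's inequality completes the proof. ∎

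*Proof of Theorem 1.2.* For each label, define the compact set
$$\Omega_y:=\{x\in\mathbb R^N:\ |x|\le2\sqrt N,\ \ yf^\star(x)\ge1\}.$$
Choose a finite $(1/N)$-net inside each $\Omega_y$, and let $S$ consist of the corresponding pairs $(\hat x,y)$. These inputs lie in the unit ball, and $F^\star$ has margin at least $1$ on them. A matrix with $O(d)$ rows has $\|A^\top\|_{2,1}=O(d)\|A\|_\sigma$, so the spectral complexity of $F^\star$ is $O(d)$. This proves part 1.

Let $F_{\mathcal A}$ have at most $L$ layers and margin at least $1$ on $S$. Put
$$\Theta:=\|A_1\|_*\prod_{i\ge2}\|A_i\|_\sigma.$$
Decomposing $A_1$ into its rows gives $\|A_1\|_*\le\|A_1^\top\|_{2,1}$. Hence $\Lambda_{\mathcal A}\le\Theta\le R_{\mathcal A}$.

Let $B$ consist of the first $N$ columns of $A_1$, and set $\theta:=1/(2C_0^2)$. Let $\Pi$ project onto the span of the top $\lfloor\theta N\rfloor$ right singular vectors of $B$. Then
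$$\|B(I-\Pi)\|_\sigma\le\frac{\|A_1\|_*}{\theta N}.\tag{A.10}$$

Draw $(x,y)$ as in Section 3.1 and put $x':=(I-\Pi)x$. Since $\mathbb E[|\Pi x|^2\mid y]\le2\theta N$,
$$\mathbb E[yf^\star(x')\mid y]\ge3-C_0\sqrt{2\theta}=2 .$$
Also $\mathbb E[|x'|\mid y]\le\sqrt{2N}$. Apply the variance bound of Lemma 3.1 to $x\mapsto f^\star(x')$ and to $x\mapsto|x'|$. It shows that, given either label, $x'\in\Omega_y$ with probability $1-O(1/d)$.

Let $f(x):=F_{\mathcal A}(\hat x)$. By (A.10), $x\mapsto f(x')$ is a network with at most $L$ layers whose product of spectral norms is $O(\Theta N^{-3/2})$. By Theorem 3.4, its standard deviation is $O(\Theta d^{-1-c})$. Given either label, it lies within two standard deviations of its overall mean with probability at least $1/2$. For large $d$, there are consequently points $x^\pm\in\Omega_{\pm1}$ with
$$|f(x^+)-f(x^-)|=O(\Theta d^{-1-c}).$$
Moving each point to its net changes $f$ by at most $\Theta/(3N^{3/2})$. The margin condition then gives $2=O(\Theta d^{-1-c})$, which proves part 2. ∎

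### A.8 Proof of the three-layer bound (Proposition 3.6)

Let $\varphi(z)$ be proportional to $\prod_j\cos(\pi\sqrt D z_j/\delta)$ on the centered cube of side $\delta/\sqrt D$ and zero elsewhere, with unit $L^2$ norm. Let $\omega$ have density $|\hat\varphi|^2$, where $\hat\varphi$ is the unitary Fourier transform. Plancherel's theorem gives
$$\mathbb E\,\omega\omega^\top=\frac{\pi^2D}{\delta^2}I,\qquad\mathbb E\cos\langle\omega,x-x'\rangle=\int\varphi(z-x)\varphi(z-x')\,dz .$$
The integral vanishes when $|x-x'|\ge\delta$, because the cube has diameter $\delta$.

By Carathéodory's theorem, some finitely supported law, with atoms $\omega_j$ and weights $w_j$, has the same second moments and the same cosine expectations for all pairs in $S$. Define
$$\phi(x):=\big(\sqrt{w_j}\cos\langle\omega_j,x\rangle,\ \sqrt{w_j}\sin\langle\omega_j,x\rangle\big)_j .$$
This is one layer with 1-Lipschitz nonlinearities, in which each row $\sqrt{w_j}\,\omega_j^\top$ occurs twice. Its spectral norm is $\pi\sqrt{2D}/\delta$. The vectors $\phi(x)$ have unit length, and the two classes span orthogonal subspaces. Let $\Pi_+$ and $\Pi_-$ be the projections onto these subspaces.

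A standard Gaussian vector $g$ has $\mathbb E\,gg^\top=I$, and for $(x,y)\in S$ it satisfies
$$\mathbb E\big[\,|\langle g,\Pi_+\phi(x)\rangle|-|\langle g,\Pi_-\phi(x)\rangle|\,\big]=y\sqrt{2/\pi}.$$
Discretize it in the same way, with atoms $g_j$ and weights $w_j'$. The second layer has rows $\sqrt{w_j'}\,g_j^\top\Pi_\pm$ and uses the absolute value. Its spectral norm is at most one, since $\Pi_++\Pi_-\preceq I$. The output weights $\pm\sqrt{\pi w_j'/2}$ have norm $\sqrt\pi$. The network outputs $y$ at each $(x,y)\in S$, and
$$\Lambda_{\mathcal A}\le\pi\sqrt{2\pi D}/\delta\le8\sqrt D/\delta.\qquad∎$$
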